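# A Short Convergence Proof for Relaxed Forward–Backward Splitting Methods for Monotone Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Cholamjiak, Hieu and Cho proved the weak convergence of two relaxed forms of Tseng's splitting method with adaptive step-sizes. Their setting is a solvable inclusion for the sum of a maximal monotone operator and a monotone Lipschitz operator in a Hilbert space. We give a short, self-contained proof of both results. First, one inequality, used twice, gives the descent property and identifies the weak cluster points, so the maximal monotonicity of the sum is never needed. Second, for a constant inertial parameter, an energy which is a sum of two squares removes the usual boundedness argument and the Alvarez–Attouch lemma. We also recover the linear rate of the non-inertial method under strong monotonicity. Finally, a planar example shows that the upper bound on the relaxation parameter given by the proof cannot be increased.

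**Keywords** Variational inclusion · Tseng's splitting method · Relaxation · Inertial method · Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Throughout, $\mathscr H$ is a real Hilbert space, $\mathscr A:\mathscr H\to2^{\mathscr H}$ is maximal monotone, and $\mathscr B:\mathscr H\to\mathscr H$ is monotone and $L$-Lipschitz continuous for some $L>0$. We study the *variational inclusion*

$$\text{Find } p\in\mathscr H \text{ such that } 0\in(\mathscr A+\mathscr B)(p), \tag{VI}$$

and write $S$ for its solution set. Monotone variational inequalities and composite convex minimization are the standard examples.

The forward–backward method [7] may diverge when $\mathscr B$ is not cocoercive. Tseng [13] removed this restriction by adding a second forward step:

$$y_n=J_{\lambda_n\mathscr A}(x_n-\lambda_n\mathscr Bx_n),\qquad x_{n+1}=y_n+\lambda_n(\mathscr Bx_n-\mathscr By_n).$$

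Cholamjiak, Hieu and Cho [4] combined this scheme with relaxation and with a step-size rule that needs neither $L$ nor a linesearch. Their main result [4, Theorem 1] is weak convergence to a solution whenever $S\ne\emptyset$. They also obtained a linear rate under strong monotonicity [4, Theorem 2] and weak convergence of an inertial version [4, Theorem 3].

The closest other analyses are those of Boţ, Sedlmayer and Vuong [3], who use the same step-size rule, Alves and Marcavillaca [2], and Maulén, Roldán and Vega [9]. Inertial fixed point iterations are treated in [8]. For the method without relaxation or inertia, the shortest proof we know is [6, Theorem 3]. These analyses rely on some or all of three auxiliary steps:

- **(a)** Weak cluster points are identified through the maximal monotonicity of $\mathscr A+\mathscr B$. This is either a sum theorem taken as known, as in [3, 4], or a hypothesis, as in [6].
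- **(b)** With inertia, the energy contains the negative term $-\alpha\|x_{n-1}-p\|^2$, and a separate argument bounds it from below. See [2, Theorem 2.5], [3, Proposition 5], [4, Theorem 3], [8, Theorem 4] and [9, Theorem 3.6].
- **(c)** The convergence of $\|x_n-p\|$ is then deduced from a lemma of Alvarez and Attouch [1] on second-order difference inequalities, which is quoted or proved again.

The proof given here needs none of these steps. In place of (a), we take one step of the method from the cluster point and reuse the inequality that gave descent. In place of (b) and (c), we add two elementary estimates and obtain a decreasing sum of two squares. All parameters admitted in [4] are covered. As in [4], the inertial parameter is constant; we do not treat the variable inertial parameters of [2, 3, 8, 9].

Several ingredients are borrowed. The overall scheme is the classical one of Fejér monotonicity and Opial's argument [11], and the step-sizes are handled as in [3, 4]. Lemma 1 is a form of the separation inequality behind the hybrid extragradient method [12]; compare [3, Proposition 1(iii)]. Its constant $1+\sigma^2$, and the resulting range of constant parameters, appear in [9] for step-sizes tied to a global Lipschitz constant. Testing a point against its own resolvent step goes back to Minty [10]. The auxiliary sequence $z_n$ of Sect. 4 is familiar from the heavy-ball method in convex minimization [5]. Our contribution is the way these are combined to avoid (a)–(c), together with the example in Sect. 5.

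Section 2 proves the basic inequality. Section 3 treats the relaxed method and its rate, and corrects the range of indices in the rate estimate of [4]. Section 4 treats the inertial method. Section 5, which the proofs do not use, examines the parameter bound.

## 2 Preliminaries

An operator $\mathscr T$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in\operatorname{Graph}(\mathscr T)$. It is *$\gamma$-strongly monotone* if this product is at least $\gamma\|x-y\|^2$, and *maximal monotone* if it is monotone and has no proper monotone extension. Clearly $\mathscr A+\mathscr B$ is monotone.

We use two outside facts:

1. For each $\lambda>0$, the resolvent $J_{\lambda\mathscr A}=(I+\lambda\mathscr A)^{-1}$ is single-valued and defined on all of $\mathscr H$ [10]. This is already needed to define the algorithms.
2. Every bounded sequence in $\mathscr H$ has a weakly convergent subsequence. Consequently, a bounded sequence with only one weak sequential cluster point converges weakly.

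**Lemma 1** *For $x\in\mathscr H$ and $\lambda>0$, put*

$$y=J_{\lambda\mathscr A}(x-\lambda\mathscr Bx),\qquad r=x-y-\lambda(\mathscr Bx-\mathscr By).$$

*Suppose that $\lambda\|\mathscr Bx-\mathscr By\|\le\sigma\|x-y\|$ with $\sigma\in(0,1)$. Then*

$$r/\lambda\in(\mathscr A+\mathscr B)(y),\qquad (1-\sigma)\|x-y\|\le\|r\|, \tag{1}$$

*and, for every $(q,v)\in\operatorname{Graph}(\mathscr A+\mathscr B)$,*

$$\frac{\|r\|^2}{1+\sigma^2}\le\langle r,x-q\rangle+\lambda\langle v,q-y\rangle. \tag{2}$$

*Proof* The definition of the resolvent and the triangle inequality give (1). Write $r=u-e$, where $u=x-y$ and $e=\lambda(\mathscr Bx-\mathscr By)$. Since $\|e\|\le\sigma\|u\|$ and $\langle e,u\rangle\ge0$,

$$(1+\sigma^2)\langle r,u\rangle-\|r\|^2=\sigma^2\|u\|^2-\|e\|^2+(1-\sigma^2)\langle e,u\rangle\ge0.$$

Thus $\|r\|^2/(1+\sigma^2)\le\langle r,x-y\rangle$. Adding the monotonicity inequality $0\le\langle r-\lambda v,y-q\rangle$ gives (2). □

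## 3 Relaxed Forward–Backward Splitting Method

We write the first algorithm of [4] in terms of the residual of Lemma 1. A quotient with zero denominator is read as $+\infty$.

**Algorithm 1**

**Initialization:** Take $x_0\in\mathscr H$, $\lambda_0>0$, $\{\theta_n\}\subset[a,b]\subset(0,+\infty)$ and $\{\mu_n\}\subset[c,d]\subset(0,1)$.

**Iterative Steps:** For $n\ge0$, compute

(C1) $\quad y_n=J_{\lambda_n\mathscr A}(x_n-\lambda_n\mathscr Bx_n),\qquad r_n=x_n-y_n-\lambda_n(\mathscr Bx_n-\mathscr By_n)$;

(C2) $\quad x_{n+1}=x_n-\theta_nr_n$;

(C3) $\quad\displaystyle\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu_n\|x_n-y_n\|}{\|\mathscr Bx_n-\mathscr By_n\|}\Big\}$.

In [4] it is assumed that $b\le1$, in which case the parameter condition of the next theorem holds automatically.

**Theorem 1** *Let $\mathscr A$ be maximal monotone, let $\mathscr B$ be monotone and Lipschitz continuous, and let $S\neq\emptyset$. If $b(1+d^2)<2$, then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

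*Proof* Fix $\sigma\in(d,1)$ with $b(1+\sigma^2)<2$. We proceed in four claims.

**Claim 1** *We have $\inf_n\lambda_n>0$, and Lemma 1 applies to $(x_n,\lambda_n)$ for all large $n$.*

By (C3), $\{\lambda_n\}$ is non-increasing and bounded below by $\min\{\lambda_0,c/L\}$. Hence $\lambda_n/\lambda_{n+1}\to1$. Again by (C3),

$$\lambda_n\|\mathscr Bx_n-\mathscr By_n\|\le\sigma_n\|x_n-y_n\|,\qquad \sigma_n:=\mu_n\lambda_n/\lambda_{n+1}, \tag{3}$$

and $\limsup_n\sigma_n\le d<\sigma$.

**Claim 2** *We have $r_n\to0$, and $\|x_n-p\|$ converges for each $p\in S$.*

For large $n$, inequality (2) with $(q,v)=(p,0)$ gives

$$\begin{aligned}\|x_{n+1}-p\|^2&=\|x_n-p\|^2-2\theta_n\langle r_n,x_n-p\rangle+\theta_n^2\|r_n\|^2\\&\le\|x_n-p\|^2-a\Big(\frac2{1+\sigma^2}-b\Big)\|r_n\|^2.\end{aligned} \tag{4}$$

So $\|x_n-p\|$ is eventually non-increasing and $\sum_n\|r_n\|^2<+\infty$.

**Claim 3** *Every weak sequential cluster point $x$ of $\{x_n\}$ lies in $S$.*

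By Claims 1 and 2 and by (1), $\{x_n\}$ is bounded, $x_n-y_n\to0$ and $r_n/\lambda_n\to0$. Apply Lemma 1 at the point $x$ itself, with $\lambda=\sigma/L$ and $(q,v)=(y_n,r_n/\lambda_n)$:

$$\frac{\|r\|^2}{1+\sigma^2}\le\langle r,x-y_n\rangle+\lambda\langle r_n/\lambda_n,\,y_n-y\rangle .$$

The right-hand side tends to $0$ along a subsequence on which $x_n\rightharpoonup x$. Thus $r=0$, and (1) gives $y=x$ and $0\in(\mathscr A+\mathscr B)(x)$.

**Claim 4** *The sequence $\{x_n\}$ converges weakly.*

Let $x,x'$ be weak sequential cluster points. By Claims 2 and 3,

$$2\langle x_n,x-x'\rangle=\|x_n-x'\|^2-\|x_n-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Its limit equals both $2\langle x,x-x'\rangle$ and $2\langle x',x-x'\rangle$, so $x=x'$. Since $\{x_n\}$ is bounded, the theorem follows. □

**Remark 1** Only Claim 2 uses (C2) or the bound on $b$. So let $\{x_n\}$ be *any* sequence, define $y_n,r_n,\lambda_n$ by (C1) and (C3), and take any $\sigma\in(d,1)$. Then Claim 1 holds, and the conclusion of Claim 2 implies weak convergence to a point of $S$.

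The equality in (4) also gives the rate. We keep the strong monotonicity term, as in [6, Theorem 4].

**Theorem 2** *In addition to the hypotheses of Theorem 1, let $b\le1$ and let $\mathscr B$ be $\gamma$-strongly monotone with $\gamma>0$. Then $\{x_n\}$ converges Q-linearly, hence R-linearly, to the unique solution $p$. Whenever $\sigma_n<1$, and so for all large $n$,*

$$\|x_{n+1}-p\|^2\le\Big(1-\frac{\theta_n\kappa_n}{1+1/(\gamma\lambda_n)}\Big)\|x_n-p\|^2, \tag{5}$$

*where $\kappa_n=1-\sigma_n^2+(1-\theta_n)(1-\sigma_n)^2$.*

*Proof* Strong monotonicity gives uniqueness. Let $\sigma_n<1$ and $u_n=x_n-y_n$. By (3), Lemma 1 applies with $\sigma_n$ in place of $\sigma$. From (1) and (3) we get $\langle r_n,y_n-p\rangle\ge\gamma\lambda_n\|y_n-p\|^2$ and

$$2\langle r_n,u_n\rangle-\theta_n\|r_n\|^2=\|u_n\|^2-\|u_n-r_n\|^2+(1-\theta_n)\|r_n\|^2\ge\kappa_n\|u_n\|^2 .$$

Since $0<\kappa_n\le2$, the equality in (4) yields

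$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\theta_n\kappa_n\big(\|u_n\|^2+\gamma\lambda_n\|y_n-p\|^2\big).$$

By the triangle and Cauchy–Schwarz inequalities, the last bracket is at least $\|x_n-p\|^2/(1+1/(\gamma\lambda_n))$. This proves (5). The rate follows because $\theta_n\kappa_n\ge a(1-\sigma^2)$ for large $n$ and $\inf_n\lambda_n>0$. □

**Remark 2** The estimate in [4, Theorem 2] is (5) with the larger denominator $(1+(1+\sigma_n)/(\gamma\lambda_n))^2$, so it follows from (5) when $\sigma_n<1$. It is stated there for all $n\ge0$, but it can fail in the first iterations. Take $\mathscr H=\mathbb R$, $\mathscr A=0$, $\mathscr B=I$, $\gamma=\theta_n=x_0=1$, $\mu_n=1/2$ and $\lambda_0=2$. Then $\sigma_0=2$ and $x_1=3$, and that estimate would read $9\le37/25$.

## 4 Inertial Relaxed Forward–Backward Splitting Method

The second algorithm of [4] takes the same step from an extrapolated point. We allow $\theta_n$ and $\mu_n$ to vary, since this does not lengthen the proof.

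**Algorithm 2**

**Initialization:** Take $x_{-1},x_0\in\mathscr H$ and $\alpha\in[0,1)$, with $\lambda_0$, $\{\theta_n\}$, $\{\mu_n\}$ as in Algorithm 1.

**Iterative Steps:** For $n\ge0$, put $w_n=x_n+\alpha(x_n-x_{n-1})$ and compute

(D1) $\quad y_n=J_{\lambda_n\mathscr A}(w_n-\lambda_n\mathscr Bw_n),\qquad r_n=w_n-y_n-\lambda_n(\mathscr Bw_n-\mathscr By_n)$;

(D2) $\quad x_{n+1}=w_n-\theta_nr_n$;

(D3) $\quad\displaystyle\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu_n\|w_n-y_n\|}{\|\mathscr Bw_n-\mathscr By_n\|}\Big\}$.

**Theorem 3** *Let $\mathscr A$ be maximal monotone, let $\mathscr B$ be monotone and Lipschitz continuous, and let $S\ne\emptyset$. If*

$$b(1+d^2)(1-\alpha+2\alpha^2)<2(1-\alpha)^2, \tag{6}$$

*then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a point of $S$.*

*Proof* By Remark 1, applied to $\{w_n\}$, it suffices to show that $r_n\to0$, that $w_n-x_n\to0$, and that $\|w_n-p\|$ converges for each $p\in S$. Put

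$$\beta=\frac{\alpha}{1-\alpha},\qquad s_n=x_{n-1}-x_n,\qquad h_n=\frac{\theta_nr_n}{1-\alpha},\qquad z_n=x_n-\beta s_n .$$

From (D2) and $\beta-\alpha=\alpha\beta$ we get

$$s_{n+1}=\alpha s_n+(1-\alpha)h_n,\qquad z_{n+1}=z_n-h_n,\qquad z_n=w_n-\alpha\beta s_n. \tag{7}$$

By (6), we can choose $\sigma\in(d,1)$ such that

$$\epsilon:=\frac{2(1-\alpha)}{b(1+\sigma^2)}-1-2\alpha\beta>0 .$$

For large $n$, Claim 1 and inequality (2) with $(q,v)=(p,0)$ give $2\langle h_n,w_n-p\rangle\ge(1+2\alpha\beta+\epsilon)\|h_n\|^2$. Using (7) and $2\langle h_n,s_n\rangle\le\|h_n\|^2+\|s_n\|^2$, we obtain

$$\begin{aligned}\|z_{n+1}-p\|^2&=\|z_n-p\|^2-2\langle h_n,w_n-p\rangle+2\alpha\beta\langle h_n,s_n\rangle+\|h_n\|^2\\&\le\|z_n-p\|^2+\alpha\beta\big(\|s_n\|^2-\|h_n\|^2\big)-\epsilon\|h_n\|^2.\end{aligned} \tag{8}$$

By (7) and the convexity of $\|\cdot\|^2$,

$$\|s_{n+1}\|^2\le\|s_n\|^2-(1-\alpha)\big(\|s_n\|^2-\|h_n\|^2\big). \tag{9}$$

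Add $\beta^2$ times (9) to (8). The brackets cancel because $(1-\alpha)\beta^2=\alpha\beta$, leaving

$$E_{n+1}\le E_n-\epsilon\|h_n\|^2,\qquad E_n:=\|z_n-p\|^2+\beta^2\|s_n\|^2\ge0 .$$

Hence $E_n$ converges and $\sum_n\|h_n\|^2<+\infty$. In particular $r_n\to0$, since $\theta_n\ge a$. Summing (9) gives $\sum_n\|s_n\|^2<+\infty$, so $s_n$, $w_n-x_n$ and $w_n-z_n$ tend to $0$. Therefore $\|w_n-p\|\to(\lim_nE_n)^{1/2}$, as required. □

**Corollary 1** ([4, Theorem 3]) *Let $\mathscr A$, $\mathscr B$ and $S$ be as in Theorem 3. Let $\theta_n=\theta\in(0,1]$, $\mu_n=\mu\in(0,1)$ and $\alpha\in[0,1)$ satisfy*

$$\frac{\alpha(1+\alpha)}{(1-\alpha)^2}<\frac{\theta(1-\mu^2)}{(2-\theta+\mu\theta)^2}+\frac{1-\theta}{\theta}.$$

*Then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a point of $S$.*

*Proof* Add $1$ to both sides, and use $2-\theta+\mu\theta\ge1+\mu$ and $\theta\le1/\theta$:

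$$\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}<\frac1\theta\Big(\frac{1-\mu}{1+\mu}+1\Big)=\frac2{\theta(1+\mu)}\le\frac{2}{\theta(1+\mu^2)} .$$

This is (6) with $b=\theta$ and $d=\mu$. □

## 5 Sharpness of the Parameter Bound

Although (8) and (9) are elementary, the bound on $b$ in (6) cannot be increased. We make no claim about the case of equality.

**Proposition 1** *Let $\alpha\in[0,1)$, $\mu\in(0,1)$ and $\theta>0$ satisfy $\theta(1+\mu^2)(1-\alpha+2\alpha^2)>2(1-\alpha)^2$. There are skew-symmetric linear operators $\mathscr A,\mathscr B$ on $\mathbb R^2$ and initial data for which Algorithm 2, with $\theta_n=\theta$ and $\mu_n=\mu$, does not converge.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. On the connected set $\Omega=\{\rho\in\mathbb C:|\rho|\ge1,\ \rho\ne1\}$, consider the continuous function

$$\varphi(\rho)=\frac{(1+\alpha)\rho-\alpha}{(1-\rho)(\rho-\alpha)}=\frac1{1-\alpha}\Big(\frac1{1-\rho}+\frac{\alpha^2}{\rho-\alpha}\Big).$$

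It tends to $0$ at infinity. On the unit circle $\operatorname{Re}\frac1{1-\rho}=\frac12$, so as $\rho\to1$ along the circle,

$$\operatorname{Re}\varphi(\rho)\to\frac{1-\alpha+2\alpha^2}{2(1-\alpha)^2}>\frac1{\theta(1+\mu^2)} .$$

Hence $\theta\operatorname{Re}\varphi(\rho)=1/(1+\mu^2)$ for some $\rho\in\Omega$. Equivalently,

$$\theta\varphi(\rho)=\frac1{1-i\mu}+it\quad\text{for some }t\in\mathbb R .$$

Since $1/(1-i\mu)$ is not real, we may assume $t\neq0$ by replacing $\rho$ with $\bar\rho$ if necessary.

Let $\mathscr Bx=ix$ and $\mathscr Ax=\big(\frac1{i\mu t}-i\big)x$. Both operators are skew-symmetric, hence maximal monotone, and $S=\{0\}$. Take $\lambda_0=\mu$. Since $\mathscr B$ is an isometry, $\lambda_n=\mu$ for all $n$. By (D1) and (1),

$$r_n=(1-i\mu)(w_n-y_n)\quad\text{and}\quad r_n=\frac{y_n}{it}.$$

Thus $w_n=\theta\varphi(\rho)r_n$, and

$$x_{n+1}=\Big(1-\frac1{\varphi(\rho)}\Big)w_n=\frac{\rho^2}{(1+\alpha)\rho-\alpha}\big((1+\alpha)x_n-\alpha x_{n-1}\big).$$

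Starting from $x_{-1}=1$ and $x_0=\rho$, we get $x_n=\rho^{n+1}$. Therefore $|x_{n+1}-x_n|\ge|\rho-1|>0$ for all $n$. □

## References

Theorem numbers for items with an arXiv identifier refer to the arXiv version.

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Alves, M.M., Marcavillaca, R.T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138 (2018)
3. Boţ, R.I., Sedlmayer, M., Vuong, P.T.: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886 (2020)
4. Cholamjiak, P., Hieu, D.V., Cho, Y.J.: Relaxed forward–backward splitting methods for solving variational inclusions and applications. J. Sci. Comput. **88**, 85 (2021)
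5. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the Heavy-ball method for convex optimization. arXiv:1412.7457 (2014)
6. Le, B.K., Tran, M.T., Pham, T.T.T., Vo, K.T.: Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis. arXiv:2609.29552 (2026)
7. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
8. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791 (2022)
9. Maulén, J.J., Roldán, F., Vega, C.: Relaxed and inertial nonlinear forward-backward algorithm. arXiv:2507.18856 (2025)
10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
11. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
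12. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
13. Tseng, P.: A modified forward–backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
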